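# When Do the Eigenvectors of Spectral Clustering Reveal That There Are Clusters?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isolated eigenvalue of a Gram matrix may come from clusters, or from a single Gaussian cloud stretched in one direction. We determine when the two can be told apart, for a dimension proportional to the sample size $n$. With two balanced classes, this is impossible until the signal-to-noise ratio exceeds the spectral threshold by an amount of order $n^{-1/4}$, well beyond the $n^{-1/3}$ window in which the eigenvalue detaches. Until then, the whole eigenbasis is asymptotically Haar distributed in total variation. At the transition, the likelihood ratio of the entire Gram matrix is asymptotically a function of the kurtosis of its dominant eigenvector. This gives an optimal test with explicit power. For aligned classes whose first non-Gaussian moment has even order $k$, the scale becomes $n^{-1/k}$, under a condition that is necessary up to a boundary case.

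**Index Terms.** Spectral clustering, spike eigenvector, likelihood ratio, Haar measure, phase transition.

## I. Introduction

Spectral clustering returns a partition whether or not the data contain classes. Take the toy example of Lebeau, Chatelain and Couillet [1]: $x_i=s_i\mu+w_i\in\mathbb R^p$ for $i\le n$, with labels $s_i=\pm1$, here drawn uniformly, and standard Gaussian noise $w_i$. Write $c=p/n$ and $\ell=\|\mu\|^2$. When $\ell>\sqrt c$, one eigenvalue of the Gram matrix $K=\frac1p[x_i^\top x_j]$ leaves the bulk, and the signs of its eigenvector $\hat v$ estimate the labels. However, a sample from the single Gaussian law $\mathcal N(0,I_p+\mu\mu^\top)$ produces an isolated eigenvalue at the same place.

The spike itself is well understood. It detaches in the window $|\ell-\sqrt c|\lesssim n^{-1/3}$ [2], [3]. By [1], finitely many entries of $\sqrt n\,\hat v$ behave like independent copies of $\sqrt\zeta\,s+\sqrt{1-\zeta}\,g$, where $g$ is standard Gaussian and $\zeta$ is the squared alignment with the labels. See [4] for related universality results. Tests against *pure noise* are studied in [5]–[7], but rejecting pure noise does not establish the presence of clusters.

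We therefore ask: **when does $K$ show that the spike is made of clusters, and does it contain more evidence than the histogram of $\hat v$?** A single Gaussian with unknown covariance is the null hypothesis of SigClust [8]. The kurtosis of projections is a classical statistic for this hypothesis [9], and [10], [11] study detection rates for mixtures with unknown covariance. To our knowledge, neither the location of the transition nor the optimal power was known in the present model. We show that, for two balanced classes, the total variation distance between the two laws of $K$ is

$$2\Phi\Big(\zeta^2\sqrt{n/24}\Big)-1+o(1),$$

and that the kurtosis of $\hat v$ alone attains it.

The closest mathematical results concern spin glasses. Comets [12] observed that averaging the Sherrington–Kirkpatrick partition function over rotations gives the spherical one. Du and Huang [13] showed that the ratio of the two tends to $1$ at the critical temperature. Cheng, Liu, Shao and Xu [14] extended this to inverse temperatures up to $1+o(n^{-1/4})$, so the exponent $1/4$ already appears there as the end of the range of comparison. We borrow from these works the idea of a second moment taken over rotations only. We apply it to a planted model, reach the scale at which the ratio stops being trivial, identify its limit, and treat general label distributions.

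The proof rests on three facts: 1) the second moment of the likelihood ratio is governed by the overlap of two posterior samples; 2) slightly above the threshold, this overlap concentrates; 3) the resulting second moment equals the part explained by $\hat v$, so that nothing is left for the rest of the matrix.

Section II states the results, Section III proves them, and Section IV evaluates them on examples.

## II. Model and Main Result

### A. Notations

$\Phi$ is the standard Gaussian distribution function. The Hermite polynomials are defined by $e^{tx-t^2/2}=\sum_j H_j(x)t^j/j!$. Total variation distance and Kullback–Leibler divergence are denoted by $d_{\rm TV}$ and $\mathrm{KL}$. The constant $C$ does not depend on $n$ and may change between occurrences. We write $a_n\asymp b_n$ if $1/C\le a_n/b_n\le C$, and $[x]^+=\max(x,0)$.

### B. Spiked Matrix Model

Let

$$X=\mu s^\top+W\in\mathbb R^{p\times n},\qquad K=\tfrac1pX^\top X,$$

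where the $s_i$ are i.i.d. with a fixed law $\pi$, and $W$ is an independent matrix with i.i.d. $\mathcal N(0,1)$ entries. The atoms of $\pi$ are the positions of the classes along $\mu$. We assume that $c=p/n\to c_\infty\in(0,\infty)$. The ratio $\ell=\|\mu\|^2$ may depend on $n$ but stays bounded. As in [1], set

$$\zeta=\frac{\ell^2-c}{\ell(\ell+1)}\quad\text{if }\ell>\sqrt c,\qquad \zeta=0\quad\text{otherwise}.$$

The law of $K$ depends on $\mu$ only through $\ell$. We may thus take $\mu=\sqrt\ell\,u$, with $u$ uniform on the unit sphere. Let $P$ be the resulting law of $X$, and let $Q$ be its law when $\pi$ is replaced by $\mathcal N(0,1)$. Both are invariant under left rotations, so $L=dP/dQ$ is a function of $K$.

**Assumption 1.** The law $\pi$ is symmetric, with unit variance and bounded support.

Let $k$ be the smallest positive integer such that $\kappa:=\mathbb E H_k(s_1)\neq0$. It is the order of the first moment of $\pi$ that differs from the Gaussian one, so it is even and at least $4$. For labels $\pm1$, we have $k=4$ and $\kappa=-2$.

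Let $\psi(t)$ be the KL divergence of the law of $\sqrt t\,s_1+g$ from $\mathcal N(0,1)$, where $g\sim\mathcal N(0,1)$ is independent of $s_1$.

**Assumption 2.** For all $q\in(0,1)$,

$$\psi(\sqrt{c_\infty}\,q)+\tfrac{c_\infty}2\big(q+\log(1-q)\big)<0. \tag{1}$$

This excludes a discontinuous onset of recovery at or before the spectral threshold. It holds for every $c_\infty$ as soon as

$$\mathbb E e^{ts_1}\le e^{t^2/2}\quad\text{for all }t, \tag{2}$$

and in particular for labels $\pm1$.

To see this, put $y=\sqrt t\,s_1+g$. By (2) and the variational formula for entropy, $(\int s\,d\nu)^2\le2\,\mathrm{KL}(\nu\|\pi)$ for every law $\nu$. Apply this to the law of $s_1$ given $y$, and use the I-MMSE identity [20]. This gives $2\psi'(t)=\mathbb E[\mathbb E[s_1|y]^2]\le 2I(s_1;y)\le t$, where $I$ is the mutual information. Hence $\psi(t)\le t^2/4$, which implies (1).

### C. Resolvent and Free Energy

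We need two known results. Set $\xi(l)=(1+l)(1+c/l)$. The upper edge of the Marčenko–Pastur law of $W^\top W/n$ is $\xi(\sqrt c)$, and

$$\xi(l)-\xi(\sqrt c)=(l-\sqrt c)^2/l,\qquad \xi'(l)=1-c/l^2 .$$

**Theorem 1** ([15, Theorems 2.5 and 2.10, Remarks 2.6 and 2.7]). *Let $W'$ be a $(p-1)\times n$ standard Gaussian matrix and $R(x)=(xI_n-W'^\top W'/n)^{-1}$. Fix $\varepsilon>0$, let $n^{-0.3}\le\Delta\le C$, and let $e$ be a deterministic unit vector. With probability $1-O(n^{-2})$, uniformly in $e$, we have $\|W'\|^2/n\le\xi(\sqrt c)+n^{-0.65}$ and*

$$\Big|e^\top R(\xi(l))e-\frac1{1+l}\Big|\le\frac{n^\varepsilon}{\sqrt{n\Delta}}\qquad\text{whenever }\ \frac\Delta2\le l-\sqrt c\le\Delta+1 .$$

The statement in [15] uses the ratio $(p-1)/n$. Replacing it by $c$ costs $O(1/(n\Delta))$, which the error term absorbs.

**Theorem 2** ([16, Theorem 1], with one Gaussian factor). *Let $\pi$ have mean zero and unit variance, fix $\ell>0$, and draw $\mu\sim\mathcal N(0,\frac{\ell}{c_\infty n}I_p)$. The KL divergence of the law of $X$ from that of $W$, divided by $n$, converges to*

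$$\mathcal F(\ell)=\max_{0\le q<1}\Big\{\psi(\ell q)+\tfrac{c_\infty}2\big(q+\log(1-q)\big)\Big\}.$$

### D. Likelihood Ratio and Dominant Eigenvector

Let $\hat v$ be a unit dominant eigenvector of $K$. Define

$$T=\frac{\operatorname{sign}\kappa}{\sqrt{n\,k!}}\sum_{i=1}^nH_k(\sqrt n\,\hat v_i),\qquad \sigma_n=|\kappa|\sqrt{\frac{n\,\zeta^k}{k!}} .$$

Since $k$ is even, $T$ does not depend on the sign of $\hat v$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Under $Q$, the statistic $T$ converges in law to $\mathcal N(0,1)$. Moreover:*

1. *If $\sigma_n\to\sigma\in[0,\infty)$, then $T$ converges in law to $\mathcal N(\sigma,1)$ under $P$, and*
$$L-\exp\big(\sigma T-\sigma^2/2\big)\to0\quad\text{in $Q$-probability.}$$
2. *If $\sigma_n\to\infty$, then $T\to+\infty$ in $P$-probability.*

*Consequently, uniformly over bounded $\ell$,*

$$d_{\rm TV}(P,Q)=2\Phi(\sigma_n/2)-1+o(1). \tag{3}$$

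The transition therefore takes place at $\ell-\sqrt c\asymp n^{-1/k}$. Once $T$ is known, the eigenvalues and the other $n-1$ eigenvectors carry no further evidence.

There is a simple reading of $\sigma_n$. As $\zeta\to0$, the $\chi^2$ divergence of the law of $\sqrt\zeta\,s_1+\sqrt{1-\zeta}\,g$ from $\mathcal N(0,1)$ is equivalent to $\sigma_n^2/n$. The whole matrix is thus worth exactly $n$ independent draws from the limit law of [1].

**Corollary 1 (Optimal test).** *Under the same assumptions, fix $\alpha\in(0,1)$. Reject when $T$ exceeds its $(1-\alpha)$-quantile computed for $\hat v$ uniform on the sphere. This test has level $\alpha$, for every $n$, under every law $\mathcal N(0,\Sigma)$ with $\Sigma\ne0$. Its power against the mixture is*

$$\Phi\big(\sigma_n-\Phi^{-1}(1-\alpha)\big)+o(1)$$

*for every $\mu$ with $\|\mu\|^2=\ell$. No test based on $X$ has asymptotically larger power on average over the direction of $\mu$. This holds even if it knows $\ell$ and $\pi$, and need only have level $\alpha$ under the laws $\mathcal N(0,I_p+\mu\mu^\top)$ with $\|\mu\|^2=\ell$.*

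**Corollary 2 (The whole eigenbasis).** *Under the same assumptions, let $\hat V$ be the orthogonal matrix of ordered eigenvectors of $K$, with the signs and the basis of $\ker K$ chosen uniformly at random. Under $P$, the total variation distance between the law of $\hat V$ and Haar measure is $2\Phi(\sigma_n/2)-1+o(1)$. The same holds for the distance between the law of its first column and the uniform law on the sphere.*

For example, take two classes and $n^{-0.3}\le\ell-\sqrt c\ll n^{-1/4}$. The top eigenvalue is then isolated and its eigenvector is correlated with the signal. Yet no test can distinguish $\hat V$ from a uniformly random basis.

Assumption 2 is necessary, apart from the case of equality in (1).

**Proposition 1.** *Let Assumption 1 hold, and suppose that the left side of (1) is positive for some $q$. Then $d_{\rm TV}(P,Q)\to1$ for some fixed $\ell<\sqrt{c_\infty}$, so (3) fails.*

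## III. Proof of Main Result

Write

$$\Delta=\ell-\sqrt c,\qquad \theta=\frac{\ell}{1+\ell},\qquad\rho=1-\frac c{\ell^2},\qquad z(u)=\frac{X^\top u}{\sqrt{1+\ell}} .$$

If $\Delta>0$, then $\zeta=\theta\rho$ and $\zeta\asymp\rho\asymp\Delta$. Under $P$, for the true direction $u$, the entries of $z=z(u)$ are i.i.d. copies of $\sqrt\theta\,s_1+\sqrt{1-\theta}\,g$. Their Hermite moments $h_j=\mathbb EH_j(z_1)=\theta^{j/2}\,\mathbb EH_j(s_1)$ satisfy

$$h_0=1,\qquad h_1=\dots=h_{k-1}=0,\qquad nh_k^2\rho^k/k!=\sigma_n^2, \tag{4}$$

the last identity holding for $\Delta>0$.

### A. The Spectrum and the Dominant Eigenvector

In this subsection $\Delta\ge n^{-0.3}$. This holds for large $n$ whenever $\liminf\sigma_n>0$. Put $e_n=n^{1/(10k)}(n\Delta)^{-1/2}$, so that $n^{-1/2}\ll e_n\ll\Delta$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $XX^\top/n$, and set $G(x)=\frac1n\sum_{j\ge2}(x-\lambda_j)^{-1}$. Let $\mathcal G$ be the event that

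- $\lambda_1=\xi(\hat\ell)$ for some $\hat\ell$ with $|\hat\ell-\ell|\le Ce_n$;
- $\lambda_2\le\xi(\sqrt c)+n^{-0.65}$;
- $|G(\xi(l))-c/(l+c)|\le Ce_n$ for all $l\in[\sqrt c+\Delta/2,\ell+1]$.

This event depends only on the eigenvalues. The next lemma is a standard consequence of Theorem 1, in the manner of [3].

**Lemma 1.** *For $C$ large enough, $P(\mathcal G)\to1$. Moreover, $(\hat v^\top z)^2/\|z\|^2=\rho\,(1+o_P(1))$.*

*Proof.* Rotate $u$ onto the first coordinate axis. Then $X^\top X=(1+\ell)zz^\top+W'^\top W'$, with $W'$ as in Theorem 1 and independent of $z$. Let $J(x)=z^\top R(x)z/\|z\|^2$, a decreasing convex function of $x>\|W'\|^2/n$. Such an $x$ is an eigenvalue of $X^\top X/n$ exactly when

$$J(x)=\frac{n}{(1+\ell)\|z\|^2}.$$

The right side is $1/(1+\ell)+O_P(n^{-1/2})$. With probability tending to one, $J(\xi(l))=1/(1+l)+O(e_n)$ throughout the range of Theorem 1. This gives the first condition of $\mathcal G$.

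Interlacing with the principal minor $W'W'^\top/n$ gives the second condition. It also shows that, for $x=\xi(l)$,

$$G(x)=\tfrac1n\operatorname{tr}R(x)+\frac{c-1}{x}+O\Big(\frac1{n\Delta^2}\Big).$$

Apply Theorem 1 to the $n$ coordinate vectors. Since $\frac1{1+l}+\frac{c-1}{\xi(l)}=\frac c{l+c}$, the third condition follows.

Finally, $\hat v$ is proportional to $R(\lambda_1)z$, so the squared cosine equals $J(\lambda_1)^2/|J'(\lambda_1)|$. By convexity, $J'(\lambda_1)$ lies between the difference quotients of $J$ from $\xi(\hat\ell)$ to $\xi(\hat\ell\pm\sqrt{e_n\Delta})$. Both equal $-(1+o(1))/((1+\ell)^2\rho)$. ∎

**Lemma 2.** *The statistic $T$ has the limits stated in Theorem 3 under $Q$, and under $P$ when $\sigma_n\to\sigma\in(0,\infty]$.*

*Proof.* We use the tangent-normal decomposition of [1], taken around $z$. Under $P$ and given $z$, the law of $K$ is invariant under the orthogonal maps that fix $z$. Hence

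$$\hat v=\tau\frac z{\|z\|}+\sqrt{1-\tau^2}\,\frac{g_\perp}{\|g_\perp\|},$$

where $g\sim\mathcal N(0,I_n)$ is independent of $(z,\tau)$ and $g_\perp$ is its projection on $z^\perp$. By Lemma 1, $\sqrt n\,\hat v=\beta_1z+\beta_2g$ with

$$\beta_1^2=\rho(1+o_P(1)),\qquad \eta:=\beta_1^2+\beta_2^2-1=O_P(n^{-1/2}).$$

Let $S_{ij}=n^{-1/2}\sum_{t=1}^n H_i(z_t)H_j(g_t)$. The generating function of the Hermite polynomials gives

$$\frac1{\sqrt n}\sum_{t=1}^nH_k(\sqrt n\,\hat v_t)=\sum_{i+j+2m=k}\frac{k!}{i!\,j!\,m!}\,\beta_1^i\beta_2^j\Big(\frac\eta2\Big)^mS_{ij}.$$

By (4), every $S_{ij}$ in this sum is centered and $O_P(1)$, except $S_{00}=\sqrt n$ and $S_{k0}=\sqrt n\,h_k+O_P(1)$. The coefficient of $S_{00}$ is $O_P(1/n)$ because $k\ge4$. Therefore

$$T=\sigma_n(1+o_P(1))+\operatorname{sign}(\kappa)\,\beta_2^k\frac{S_{0k}}{\sqrt{k!}}+O_P\big(|\beta_1|+n^{-1/2}\big).$$

Here $S_{0k}/\sqrt{k!}$ converges in law to $\mathcal N(0,1)$. If $\sigma<\infty$, then $\beta_1\to0$ and $\beta_2^2\to1$. This proves the claims under $P$. Under $Q$, for any $\ell$, the vector $\hat v$ is uniform up to sign, and the same expansion applies with $\beta_1=0$. ∎

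### B. The Second Moment of the Likelihood Ratio

Until stated otherwise, assume $\sigma_n\to\sigma\in(0,\infty)$. Then $\Delta\asymp n^{-1/k}$ and $n\Delta^3\ge n^{1/4}/C$.

The density of $z_1$ with respect to $\mathcal N(0,1)$ is

$$f(x)=\frac1{\sqrt{1-\theta}}\,\mathbb E\exp\Big(\frac{x^2}2-\frac{(x-\sqrt\theta s_1)^2}{2(1-\theta)}\Big).$$

The exponent is at most $s_1^2/2$, so $0<f\le C$. Given $u$, the two models differ only in the law of $z(u)$. Bayes' formula thus gives

$$L=\langle\Lambda(u)\rangle,\qquad\Lambda(u)=\prod_{i=1}^nf(z_i(u)).$$

Here $\langle\cdot\rangle$ denotes the posterior expectation of $u$ under $Q$. This posterior has density proportional to $\exp(\theta\|X^\top u\|^2/2)$ on the sphere. The posterior expectation under $P$ is $\langle\Lambda(u)\,\cdot\,\rangle/L$.

We use the same bracket for two independent posterior samples $u,u'$. Write the Gram matrix of $z(u)$ and $z(u')$, divided by $n$, as

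$$\Gamma=\begin{pmatrix}1+a&r\\ r&1+b\end{pmatrix},\qquad A=\sqrt n\,a,\quad B=\sqrt n\,b.$$

Let $E=\{|A|\le M,\ |B|\le M,\ |r|\le\delta\}$. Let $w(X)$ be the probability of $E$ when $u,u'$ are drawn independently from the posterior under $P$. Then $L^2w=\langle\Lambda(u)\Lambda(u')\mathbf 1_E\rangle$.

Under $Q$, the matrix $X$ has the same law as $XO$, for an independent Haar orthogonal matrix $O$. This substitution leaves $\mathcal G$, $\langle\cdot\rangle$ and $\Gamma$ unchanged. Averaging over $O$ gives

$$\mathbb E_Q\big[L^2w\mathbf 1_{\mathcal G}\big]=\mathbb E_Q\big[\mathbf 1_{\mathcal G}\langle\Psi(\Gamma)\mathbf 1_E\rangle\big], \tag{5}$$

where $\Psi(\Gamma)$ is the mean of $\prod_if(z_i)f(z_i')$ over a uniformly rotated pair $(z,z')$ with Gram matrix $n\Gamma$.

### C. Averaging over Rotations

Let $\chi$ be the density of $\mathcal N(0,2+h_4)$ with respect to $\mathcal N(0,2)$.

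**Lemma 3.** *Fix $M$ and $M'$. For large $n$, uniformly over $|A|,|B|\le M$,*

$$\Psi(\Gamma)\le Ce^{Cnr^k}\qquad\text{if }|r|\le1/4, \tag{6}$$

$$\Psi(\Gamma)=\chi(A)\chi(B)\,e^{nh_k^2r^k/k!}+o(1)\qquad\text{if }|r|\le M'n^{-1/k}. \tag{7}$$

*Proof.* Let $m(\Gamma)$ be the mean of $f(x)f(x')$ for $(x,x')\sim\mathcal N(0,\Gamma)$. Let $\nu_\Gamma$ be the law with density $f(x)f(x')/m(\Gamma)$ with respect to $\mathcal N(0,\Gamma)$. Consider

$$\frac1{\sqrt n}\sum_{i=1}^n\big(z_i^2-1-a,\ z_i'^2-1-b,\ z_iz_i'-r\big)\in\mathbb R^3 . \tag{8}$$

Let $\varphi_0$ and $\varphi_1$ be its densities at the origin when the pairs $(z_i,z_i')$ are i.i.d. with law $\mathcal N(0,\Gamma)$ and $\nu_\Gamma$ respectively. A Gaussian sample conditioned on its Gram matrix is uniformly rotated, so

$$\Psi(\Gamma)=m(\Gamma)^n\,\varphi_1/\varphi_0 .$$

The local limit theorem for densities [17, §19] applies to (8) under both laws, uniformly over $\|\Gamma-I_2\|\le1/2$ and $\theta$ near its limit. Indeed, since $f\le C$, the density of a sum of three terms is dominated, up to translation, by a multiple of the $2\times2$ Wishart density with three degrees of freedom. That density is bounded. By Plancherel's identity, the sixth powers of the characteristic functions are bounded in $L^1$. These laws also form a compact family in total variation, with bounded moments and nondegenerate covariances. Their characteristic functions are therefore uniformly bounded away from $1$ in modulus outside any neighborhood of the origin, and the usual Fourier inversion proof is uniform. In particular, $\varphi_1/\varphi_0\le C$.

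We next expand $m$, whose derivatives are bounded because $f$ is. The Gaussian density satisfies $\partial_a=\frac12\partial_x^2$, $\partial_b=\frac12\partial_{x'}^2$ and $\partial_r=\partial_x\partial_{x'}$. Hence

$$\partial_a^i\partial_b^j\partial_r^l\,m(I_2)=2^{-i-j}\,h_{2i+l}\,h_{2j+l}.$$

By (4), if $l\ge1$ this vanishes unless $i+j+l\ge k$. Thus $m=m_1(a)m_1(b)+\tilde m$, where $m_1(a)=1+h_4a^2/8+O(|a|^3)$ is the mean of $f$ under $\mathcal N(0,1+a)$, and all derivatives of $\tilde m$ of order less than $k$ vanish at $I_2$. With $t=|r|+n^{-1/2}$, Taylor's formula gives

$$\tilde m=\frac{h_k^2r^k}{k!}+O\big(n^{-1/2}t^{k-1}+t^{k+1}\big),\qquad\nabla\tilde m=O(t^{k-1}).$$

It follows that $m\le1+C/n+Cr^k$, which proves (6).

Now let $|r|\le M'n^{-1/k}$. Then $t^{k-1}=o(n^{-1/2})$ and $t^{k+1}=o(1/n)$, so

$$m^n=\exp\Big(\frac{h_4(A^2+B^2)}8+\frac{nh_k^2r^k}{k!}+o(1)\Big).$$

Differentiating under the integral shows that the second-moment matrix of $\nu_\Gamma$ is $\Gamma+2\Gamma(\nabla\log m)\Gamma$, where $\nabla$ is the gradient on symmetric matrices. Under $\nu_\Gamma$, the vector (8) therefore has mean $(h_4A/2,h_4B/2,0)+o(1)$. Its covariance is $\operatorname{diag}(2+h_4,2+h_4,1)+o(1)$. Under $\mathcal N(0,\Gamma)$, it has mean zero and covariance $\operatorname{diag}(2,2,1)+o(1)$. Hence

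$$\frac{\varphi_1}{\varphi_0}=\frac2{2+h_4}\exp\Big(-\frac{h_4^2(A^2+B^2)}{8(2+h_4)}\Big)+o(1).$$

Since $\frac{h_4}8-\frac{h_4^2}{8(2+h_4)}=\frac14-\frac1{2(2+h_4)}$, we obtain (7). ∎

### D. Overlaps under the Gaussian Posterior

**Lemma 4.** *Consider any sequence of matrices $X$ in $\mathcal G$. Under $\langle\cdot\rangle$, the pair $(A,B)$ converges in law to $\mathcal N(0,2I_2)$, and $|r|/\rho\to1$ in probability. Moreover, there is a constant $C_0$ such that, on $\mathcal G$ and for large $n$,*

$$\langle\mathbf 1_{|r|\ge t}\rangle\le Ce^{-nt^3/C}\qquad\text{for }C_0\Delta\le t\le1/C_0 . \tag{9}$$

*Proof.* We use the Gaussian description of a spherical model condensed on its top eigenvector, an idea going back to [18].

First, $G$ is convex and decreasing to the right of $\lambda_2$. Bound $|G'(\xi(l))|$ by the difference quotient from $\xi(l_0)$ to $\xi(l)$, where $l_0-\sqrt c=\frac23(l-\sqrt c)$. On $\mathcal G$, this gives

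$$|G'(\xi(l))|\le\frac C{l-\sqrt c}\qquad\text{for }\hat\ell\le l\le\ell+1. \tag{10}$$

*Gaussian coordinates.* In the eigenbasis of $XX^\top$, write $u=(u_1,\omega)$. Put

$$\omega_j=\sqrt{d_j}\,g_j,\qquad d_j=\frac1{\theta n(\lambda_1-\lambda_j)},\qquad 2\le j\le p.$$

On each hemisphere, the surface measure is $(1-\|\omega\|^2)^{-1/2}d\omega$. The posterior law of $g$ is therefore the standard Gaussian law $\gamma$ on $\mathbb R^{p-1}$, reweighted by $Y^{-1/2}\mathbf 1_{Y>0}$, where

$$Y=1-\sum_{j\ge2}d_jg_j^2 .$$

On the sphere, $Y=u_1^2$. The definition of $\mathcal G$ and (10) give

$$\bar Y:=\mathbb E_\gamma Y=1-\frac{G(\lambda_1)}\theta=\frac{\rho\ell}{\ell+c}(1+o(1)),$$

$$\sum_jd_j^2\le\frac C{n\Delta}=o(\bar Y^2),\qquad \frac1{Cn}\le d_j\le\frac C{n\Delta^2}.$$

Recall from [19, Lemma 1] that, for nonnegative weights $d_j$, each of the events

$$\sum_j d_j(g_j^2-1)\ge2\|d\|_2\sqrt x+2\|d\|_\infty x,\qquad\sum_j d_j(g_j^2-1)\le-2\|d\|_2\sqrt x \tag{11}$$

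has $\gamma$-probability at most $e^{-x}$. Thus $Y/\bar Y\to1$ in $\gamma$-probability, and $\gamma(Y\le\bar Y/2)\le e^{-n\Delta^3/C}$.

The density of $Y$ is bounded by the supremum of the density of $d_2g_2^2+d_3g_3^2$, hence by $(4d_2d_3)^{-1/2}\le Cn$. Hölder's inequality with exponents $7/6$ and $7$ then gives

$$\mathbb E_\gamma\big[(Y/\bar Y)^{-3/4}\mathbf 1_{0<Y\le\bar Y/2}\big]\le Cn\,e^{-n\Delta^3/C}\to0 .$$

The weight $(Y/\bar Y)^{-1/2}\mathbf 1_{Y>0}$ is therefore bounded in $L^{3/2}(\gamma)$, and it tends to $1$ in probability. Consequently, the posterior law of the coordinates $(g,g')$ of two samples approaches $\gamma^{\otimes2}$ in total variation. Moreover, every event $\mathcal E$ depending on $(g,g')$ satisfies

$$\langle\mathbf 1_{\mathcal E}\rangle\le C\,\gamma^{\otimes2}(\mathcal E)^{1/3}. \tag{12}$$

*Typical values.* We have the exact identity

$$(1+\ell)\,\frac{z(u)^\top z(u')}n=\lambda_1\,u^\top u'-\frac{g^\top g'}{\theta n}. \tag{13}$$

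Also $\lambda_1=\xi(\ell)+O(\Delta e_n)=1+\ell+c/\theta+o(n^{-1/2})$. Taking $u'=u$ in (13) gives

$$A=\frac{p-\|g\|^2}{\ell\sqrt n}+o(1),$$

and likewise for $B$ with $g'$. Since $c/\ell^2\to1$, the limit of $(A,B)$ follows.

Next, $u^\top u'=\pm\sqrt{YY'}+\omega^\top\omega'$, and $\omega^\top\omega'$ has variance $\sum_jd_j^2=o(\bar Y^2)$ under $\gamma^{\otimes 2}$. The term $g^\top g'/n$ is of order $n^{-1/2}=o(\rho)$. Hence, in probability,

$$|r|=\frac{\lambda_1\bar Y}{1+\ell}(1+o(1))=\rho\,(1+o(1)).$$

*Tail.* By (13), if $|r|\ge t$, then either $|g^\top g'|\ge nt/C$ or $|u^\top u'|\ge t':=t/C$. The first event has Gaussian probability at most $2e^{-nt^2/C}$. On the second, for one choice of sign,

$$\tfrac12\|\omega\pm\omega'\|^2\le\tfrac12\|u\pm u'\|^2\le1-t'.$$

Under $\gamma^{\otimes2}$, the vector $(\omega\pm\omega')/\sqrt2$ has the same law as $\omega$. It remains to bound $\gamma(\sum_jd_jg_j^2\le1-t')$.

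Replace $\lambda_1$ in the definition of $d_j$ by the larger number $\xi(\ell+\varepsilon_0 t')$, where $\varepsilon_0>0$ is a small constant. This gives weights $\tilde d_j\le d_j$. If $\varepsilon_0$ is small enough and $C_0$ is large enough, the definition of $\mathcal G$ and (10) yield

$$\sum_j\tilde d_j\ge1-C\Delta-C\varepsilon_0 t'\ge1-\frac{t'}2,\qquad\sum_j\tilde d_j^2\le\frac C{nt'} .$$

The second bound in (11) shows that the probability is at most $e^{-nt^3/C}$. Now (12) gives (9). ∎

### E. Absence of Large Overlaps

The cutoff $|r|\le\delta$ in (5) only requires large overlaps to be unlikely under $P$. No exponential bound is needed.

**Lemma 5.** *Draw $X$ from $P$, and draw $u,u'$ independently from the posterior under $P$. Then $A$ and $B$ are tight, and $r\to0$ in probability.*

*Proof.* A posterior sample has the same joint law with $X$ as the true direction. Thus $z(u)$ has i.i.d. entries with unit second moment and bounded fourth moment, and so does $z(u')$. This proves tightness.

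Let $P_0$ be the law of $W$. Let $D_n(l)=\mathrm{KL}(P\|P_0)$, computed at signal-to-noise ratio $l$. By the I-MMSE identity [20], $D_n$ is convex and

$$D_n'(l)=\tfrac12\,\mathbb E\big\|\mathbb E[us^\top|X]\big\|_F^2\in[0,n/2].$$

Let $\varrho=\|\mu\|$ for the Gaussian prior of Theorem 2 with parameter $l$. The divergence in that theorem equals $\mathbb ED_n(\varrho^2)-I(\varrho;X)$. We have $\mathbb E|\varrho^2-l|\to0$ and

$$I(\varrho;X)\le I(\varrho;X\,|\,u,s)\le\tfrac12\log(1+n\operatorname{Var}\varrho)=O(1).$$

Hence

$$D_n(l)/n\to\mathcal F(l)\qquad\text{for every fixed }l>0. \tag{14}$$

Let $q_\varepsilon$ be a maximizer in the definition of $\mathcal F(\sqrt{c_\infty}+\varepsilon)$. Assumption 2 and compactness force $q_\varepsilon\to0$ as $\varepsilon\downarrow0$. Since $\psi'\le1/2$, we get $\mathcal F(\sqrt{c_\infty}+\varepsilon)\le\varepsilon q_\varepsilon/2$. As $\ell\to\sqrt{c_\infty}$, convexity and (14) give $\limsup D_n'(\ell)/n\le q_\varepsilon/2$ for every $\varepsilon>0$. Thus $D_n'(\ell)=o(n)$.

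The same conclusion holds with one extra sample $x_{n+1}$. By exchangeability of the samples,

$$\mathbb E\big\|\mathbb E[s_{n+1}u\,|\,X,x_{n+1}]\big\|^2\to0 . \tag{15}$$

Let $\Omega=\mathbb E[uu^\top|X]$, so that $0\preceq\Omega\preceq I_p$. Then

$$\mathbb E\big[s_{n+1}u^\top\Omega x_{n+1}\big]=\sqrt\ell\,\mathbb E\|\Omega\|_F^2,\qquad\mathbb E\|\Omega x_{n+1}\|^2\le(1+\ell)\,\mathbb E\|\Omega\|_F^2 .$$

By Cauchy–Schwarz, the quantity in (15) is at least $\theta\,\mathbb E\|\Omega\|_F^2$. Hence $\mathbb E\|\Omega\|_F^2\to0$. Finally,

$$\mathbb E[r^2|X]=\frac{\operatorname{tr}\big[(\Omega XX^\top/n)^2\big]}{(1+\ell)^2}\le\lambda_1^2\|\Omega\|_F^2,$$

and $\lambda_1$ is bounded on $\mathcal G$. ∎

### F. End of the Proofs

*Proof of Theorem 3.* By Lemma 5, we can choose $\delta=\delta_n\to0$ such that $|r|\le\delta_n$ with probability tending to one in the setting of that lemma. Fix $M$, and split the bracket in (5) at $|r|=C_0\Delta$.

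By (7), Lemma 4 and (4), the part with $|r|\le C_0\Delta$ is at most $e^{\sigma^2}+o(1)$, because $\chi$ has mean one under $\mathcal N(0,2)$. By (6) and (9), the remaining part is at most

$$C\sum_t\exp\big(Cn(2t)^k-nt^3/C\big),$$

where $t$ runs over the numbers $2^jC_0\Delta\le\delta_n$ with $j\ge0$. This sum tends to zero, since $k>3$, $\delta_n\to0$ and $n\Delta^3\to\infty$. Both bounds are uniform on $\mathcal G$.

Thus (5) is at most $e^{\sigma^2}+o(1)$ for each fixed $M$, and hence also for some sequence $M=M_n\to\infty$. With this choice, put $\tilde L=Lw\mathbf 1_{\mathcal G}$. Since $0\le w\le1$, Lemmas 1 and 5 give

$$\mathbb E_Q\tilde L^2\le e^{\sigma^2}+o(1),\qquad\mathbb E_Q|L-\tilde L|=\mathbb E_P[1-w\mathbf 1_{\mathcal G}]\to0 .$$

Let $\phi$ be bounded and continuous, and let $Z\sim\mathcal N(0,1)$. We have $\mathbb E_Q[\tilde L\phi(T)]=\mathbb E_P\,\phi(T)+o(1)$. Lemma 2 therefore gives

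$$\begin{aligned}\limsup\mathbb E_Q\big(\tilde L-\phi(T)\big)^2&\le e^{\sigma^2}-2\,\mathbb E\phi(Z+\sigma)+\mathbb E\phi(Z)^2\\&=\mathbb E\big(e^{\sigma Z-\sigma^2/2}-\phi(Z)\big)^2 .\end{aligned}$$

Take $\phi(x)=\min(e^{\sigma x-\sigma^2/2},N)$ and let $N\to\infty$. Since $T$ is tight under $Q$, this proves statement 1 for $\sigma>0$. Bounded convergence then gives

$$d_{\rm TV}(P,Q)=\mathbb E_Q[1-L]^+\to2\Phi(\sigma/2)-1.$$

Now suppose $\sigma_n\to0$. For $t\in[0,1]$, replace $X$ by $\sqrt t\,X+\sqrt{1-t}\,W''$, with fresh Gaussian noise $W''$. This changes $\ell$ into $t\ell$ in both models, so $d_{\rm TV}(P,Q)$ is nondecreasing in $\ell$. Raising $\ell$ until $\sigma_n$ equals an arbitrary $\sigma'>0$ gives $\limsup d_{\rm TV}(P,Q)\le2\Phi(\sigma'/2)-1$. Hence $d_{\rm TV}(P,Q)\to0$, which gives statement 1 for $\sigma=0$.

Statement 2 is part of Lemma 2, and it implies $d_{\rm TV}(P,Q)\to1$. Formula (3) follows by passing to subsequences along which $\sigma_n$ converges in $[0,\infty]$. ∎

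*Proof of the corollaries.* For a sample from $\mathcal N(0,\Sigma)$, the law of $K$ is invariant under orthogonal conjugation, so $\hat V$ is Haar distributed. This gives the level of the test, and Theorem 3 gives its power.

Any competing test $\phi$ satisfies $\mathbb E_Q\phi\le\alpha$. Hence, for every $t>0$,

$$\mathbb E_P\phi\le t\alpha+1-\mathbb E_Q\min(L,t).$$

Along a subsequence where $\sigma_n\to\sigma<\infty$, pass to the limit and optimize over $t$. This gives the Neyman–Pearson bound $\Phi(\sigma-\Phi^{-1}(1-\alpha))$. If $\sigma_n\to\infty$, there is nothing to prove.

Both distances in Corollary 2 are at most $d_{\rm TV}(P,Q)$, and at least the distance between the two laws of $T$. By Theorem 3, these bounds agree up to $o(1)$. ∎

*Proof of Proposition 1.* By continuity, $\mathcal F:=\mathcal F(\ell)>0$ for some $\ell<\sqrt{c_\infty}$. Let $U=\log(dP/dP_0)$. The limit (14) does not use Assumption 2, so $\mathbb E_PU=n\mathcal F+o(n)$.

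By invariance we may fix $u$ and view $U$ as a function of $(s,W)$. Its gradient in $W$ is $\sqrt\ell$ times the posterior mean of $us^\top$, whose squared Frobenius norm is $O(n)$. Its derivative in each $s_i$ is $O(1)$. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}_PU=O(n)$.

The event $\mathcal E=\{U>n\mathcal F/2\}$ thus satisfies $P(\mathcal E)\to1$, while $P_0(\mathcal E)\le e^{-n\mathcal F/2}$. The Gaussian law satisfies (2), so (14) applied to it gives $\mathrm{KL}(Q\|P_0)=o(n)$. Therefore

$$Q(\mathcal E)\le\frac{\mathrm{KL}(Q\|P_0)+\log2}{n\mathcal F/2}\to0 .\qquad∎$$

## IV. Numerical Illustration

For two balanced classes, the optimal statistic and its asymptotic mean are

$$T=\sqrt{\frac n{24}}\Big(3-n\sum_{i=1}^n\hat v_i^4\Big),\qquad\sigma_n=\zeta^2\sqrt{\frac n6}.$$

The table gives the alignment at which the optimal test at level 5% reaches power one half. It also gives the classification accuracy $\Phi(\sqrt{\zeta/(1-\zeta)})$ predicted by [1] at that alignment. These numbers are evaluations of the asymptotic formulas, not simulations.

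| $n$ | Alignment $\zeta$ | Predicted accuracy |
|---|---|---|
| $10^3$ | 0.36 | 77% |
| $10^4$ | 0.20 | 69% |
| $10^6$ | 0.06 | 60% |

According to these formulas, spectral clustering is already well above chance by the time the existence of the classes can be established.

More classes can stay hidden for longer. Let $\pi$ be the Gauss–Hermite quadrature rule with $N\ge2$ nodes, a moment-matching construction also used in [21]. Then $k=2N$ and $\kappa=-N!$. The rule underestimates the Gaussian integral of $x\mapsto e^{tx}$, because the derivative of order $2N$ of this function is nonnegative. Thus (2) holds, and Theorem 3 applies for every $c_\infty$ with

$$\sigma_n^2=n\,\zeta^{2N}\Big/\binom{2N}{N}.$$

These $N$ classes cannot be distinguished from one Gaussian until $\ell-\sqrt c$ is of order $n^{-1/(2N)}$.

## V. Conclusion

The appearance of an isolated eigenvalue and the appearance of evidence for clusters are two separate transitions. The second occurs at distance $n^{-1/k}$ above the spectral threshold. It is also the point at which the eigenbasis stops being Haar distributed. At this transition, a single moment of the dominant eigenvector carries all the evidence, and it gives an optimal test whose calibration does not depend on the covariance.

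Three cases are not covered: equality in (1), signals of higher rank, and asymmetric label distributions. For two unbalanced classes, the third moment suggests the scale $n^{-1/3}$. The dominant eigenvalue is no longer isolated at that scale, so several eigenvectors may contribute to the optimal test.
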